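**How many moments does NERCOME need? Sharp thresholds for the data-splitting covariance estimator of Lam (2016), for independent components and well-conditioned covariance matrices, with the proofs of Theorems 1 to 3 and Corollary 4.**

Claude

*Autonomous unpublished manuscript*

# 1 Moment Thresholds

We determine how far the moment assumptions of Lam (2016) can be lowered. That paper proves its estimator, abbreviated as NERCOME, to be asymptotically efficient under 20 finite moments, and then tries $t_3$ and $t_5$ data in simulations.

Suppose that the data have independent $t_\nu$ components, that order $\sqrt n$ observations are held out, and that a fixed number of splits is averaged. We prove that NERCOME is Frobenius efficient in probability, for all well-conditioned non-spherical covariance matrices, if and only if $\nu>\sqrt5$. Its spectral norm stays bounded in probability, for all well-conditioned covariance matrices, if and only if $\nu>4$. Other split sizes and further averaging lower these thresholds to $(1+\sqrt{145})/6$ and $3$, and no further.

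Split $y_1,\dots,y_n\in\mathbb R^p$ into $m$ training and $k=n-m$ held-out observations, with sample covariance matrices $\widetilde\Sigma_1$ and $\widetilde\Sigma_2$. Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\widetilde\Sigma_1$. In a null space we always draw the basis uniformly at random. With $\Sigma$ the population covariance matrix, put

$$d_i=u_i^T\Sigma u_i,\qquad \hat d_i=u_i^T\widetilde\Sigma_2u_i,\qquad g_i=\hat d_i/d_i-1,$$

$$\widehat\Sigma_m=\sum_i\hat d_iu_iu_i^T,\qquad \widehat\Sigma_{\mathrm{Ideal},m}=\sum_id_iu_iu_i^T.$$

NERCOME is the average $\widehat\Sigma_{m,M}$ of $\widehat\Sigma_m$ over $M$ splits chosen independently of the data. The ideal estimator $\widehat\Sigma_{\mathrm{Ideal}}$ is $\widehat\Sigma_{\mathrm{Ideal},n}$, and the efficiency loss is

$$EL=1-L(\Sigma,\widehat\Sigma_{\mathrm{Ideal}})/L(\Sigma,\widehat\Sigma_{m,M}).$$

Here $L(\Sigma,X)$ is the Frobenius loss $\|X-\Sigma\|_F^2$ or the inverse Stein's loss $\mathrm{tr}(\Sigma X^{-1})-\log\det(\Sigma X^{-1})-p$. Lemma 1 of Lam (2016) states that $\max_i|g_i|\to0$, and Theorems 5 and 6 there concern $EL$.

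We use the following assumptions.

(B1) $y_j=\Sigma^{1/2}z_j$, where the entries $z_{aj}$ are independent copies of a fixed variable $z$ with mean 0 and variance 1. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for some constant $\kappa$.

(B2) $p/n\to c\in(0,\infty)$ and $\liminf m/n>0$.

(B3) $\liminf p^{-1}\|\Sigma-p^{-1}\mathrm{tr}(\Sigma)I\|_F^2>0$.

(F) (Factor model.) $y_j=Ax_j+\Sigma_\epsilon^{1/2}z_j$, with a fixed number $r$ of factors and arbitrary loadings $A$. All entries of the $x_j$ and $z_j$ are independent copies of $z$, and the eigenvalues of $\Sigma_\epsilon$ lie in $[\kappa^{-1},\kappa]$.

(S) (Smoothness.) For every $D$, as $\sigma\to0$, the law of $z$ is within total variation distance $O(\sigma^D)$ of the convolution of some law with $N(0,\sigma^2)$.

The standardized $t_\nu$ law satisfies (S). Indeed, it is the mixture $N(0,V)$ with $V=(\nu-2)/\chi^2_\nu$, and replacing $V$ by $\max(V,\sigma^2)$ changes it with exponentially small probability.

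For $\alpha>2$ and $0<\beta\le1$, define

$$\gamma=\gamma(\alpha)=\max\Big\{\frac12,\frac2{\alpha+1}\Big\},\qquad \phi(\alpha,\beta)=\frac{2(\gamma+\beta)}{\alpha}-\beta .$$

The function $\phi$ is strictly decreasing in $\alpha$. It equals 0 at $\alpha=2+1/\beta$. It equals $1/2$ at the root $\alpha_F(\beta)\in(2,3)$ of

$$(1+2\beta)\alpha^2+(1-2\beta)\alpha=8+4\beta .$$

Our first theorem limits how strongly the sample eigenvectors can depend on single components. Let $b_a$ be the $a$th column of $\Sigma^{1/2}$, or of $\Sigma_\epsilon^{1/2}$ under (F), and let

$$\rho_a=\Big\{\sum_{i=1}^p(b_a^Tu_i)^4\Big\}^{1/4}.$$

**Theorem 1** *Assume (B1) or (F), together with (B2) and $E|z|^\alpha<\infty$ for some $\alpha>2$. For every $\varepsilon>0$, we have $E\sum_a\rho_a^3=O(n^{\gamma+\varepsilon})$. If (S) also holds, then $E\sum_a\rho_a^2=O(n^{\gamma+\varepsilon})$.*

**Theorem 2** *Assume (B1), (B2) and $k\asymp n^\beta$ with $0<\beta<1$. Let $M=M_n$ be arbitrary.*

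*(i) Under (B3), $EL\to0$ in probability for the inverse Stein's loss.*

*(ii) Under (B3) and (S), if $E|z|^\alpha<\infty$ for some $\alpha>\alpha_F(\beta)$, then $EL\to0$ in probability for the Frobenius loss. For $\beta=1/2$, assumption (S) can be dropped if $\alpha>(4+\sqrt{61})/5\approx2.362$.*

*(iii) If $E|z|^\alpha<\infty$ for some $\alpha>2+1/\beta$, then $E\max_i|g_i|\to0$ and $\|\widehat\Sigma_{m,M}\|\le\kappa+o_P(1)$. The first conclusion also holds with (F) in place of (B1).*

**Theorem 3** *Assume (B2). Let $z$ have a density that is $\asymp|x|^{-\alpha-1}$ for large $|x|$, where $\alpha>2$. Suppose that $\min(n,Mk)=O(n^\beta)$ with $0<\beta\le1$, and that $\phi=\phi(\alpha,\beta)\ge0$. Then there is a sequence of diagonal matrices $\Sigma$ satisfying (B1) such that, for every $K$,*

$$\liminf_{n\to\infty}P\big(\|\widehat\Sigma_{m,M}\|>Kn^{\phi}\big)>0 .$$

*If $\alpha\le3$, this holds for every diagonal sequence satisfying (B1).*

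**Corollary 4** *Assume (B2), and let $z$ be standardized $t_\nu$ with $\nu>2$. Call NERCOME efficient if $EL\to0$ in probability for all $\Sigma$ satisfying (B1) and (B3). Call it bounded if $\|\widehat\Sigma_{m,M}\|=O_P(1)$ for all $\Sigma$ satisfying (B1). The conditions in Table 1 are necessary and sufficient.*

| Design | Efficient, inverse Stein's | Efficient, Frobenius | Bounded |
|---|---|---|---|
| $k\asymp\sqrt n$, $M$ fixed | always | $\nu>\sqrt5\approx2.236$ | $\nu>4$ |
| $k\asymp n^\beta$, $0<\beta<1$, $M$ fixed | always | $\nu>\alpha_F(\beta)$ | $\nu>2+1/\beta$ |
| Some deterministic sequence $(m,M)$ | always | $\nu>(1+\sqrt{145})/6\approx2.174$ | $\nu>3$ |

Table 1: Exact thresholds for $t_\nu$ components. The last column is also the exact condition for $\max_i|g_i|\to0$ in probability for all $\Sigma$ satisfying (B1).

The exponent $\phi$ has a simple informal explanation. In the worst case, about $n^\gamma$ coordinates carry a localized training eigenvector. These coordinates have $n^{\gamma+\beta}$ held-out entries, of which the largest has size $n^{(\gamma+\beta)/\alpha}$. Its square, divided by $k$, is a false eigenvalue of size $n^\phi$. Boundedness fails when $\phi\ge0$, and Frobenius efficiency fails when $\phi\ge1/2$. Without Theorem 1 one would have to take $\gamma=1$, which gives 3 and 6 in place of $\sqrt5$ and 4.

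The splitting idea is due to Abadir et al. (2014). Lamrani, Bongiorno and Potters (2025) compute the expected holdout error for Gaussian data and find that $k\asymp\sqrt n$ is optimal for an inverse Wishart population. Lamrani, Collins and Bouchaud (2025) treat rotationally invariant non-Gaussian noise. Such mean squared error formulas need four moments. Ledoit and Péché (2011) study the $d_i$ under twelve moments, and Ding et al. (2024) and Lin and Pan (2024) obtain limits of individual $d_i$ for light tails and regular spectra. We know of no earlier necessary moment condition for NERCOME.

For heavy-tailed matrices, Auffinger et al. (2009) and Benaych-Georges and Péché (2014) describe a fixed number of leading eigenvalues and eigenvectors. Theorem 3 needs polynomially many, which we obtain by spectral averaging, an idea from Simon and Wolff (1986). The first bound in Theorem 1 starts from the minor argument of Erdős et al. (2009) and replaces their local law by a telescoping sum. The second is closest to von Soosten and Warzel (2019) and Benigni (2020), who prove that noise spreads the eigenvectors of a matrix with a regular spectrum. Our Lemma S.4 allows an arbitrary matrix, as heavy tails require.

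Some limits should be noted.

- Our convergence is in probability, whereas that of Lam (2016) is almost sure.
- We do not know whether (S) is needed for $\sqrt5<\alpha\le(4+\sqrt{61})/5$.
- We do not treat a data-driven $m$, or find the threshold of each particular design with $M\to\infty$.
- The lower bounds concern NERCOME and not all estimators. If $\hat d_i$ is replaced by a median of block means (Nemirovsky and Yudin, 1983), Lemma S.6(ii) gives $\max_i|g_i|\to0$ in probability under a finite variance alone.

## 2 Proof of theorems

Constants $C$, and those implied by $\lesssim$, do not depend on $n$, which is taken large. Let $s_1\ge s_2\ge\cdots$ be the singular values of a matrix $Y$, padded with zeros, and let $\mathcal N(Y,t)=\#\{i:s_i>t\}$. The first lemma follows from Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Three more lemmas then lead to Theorem 1.

**Lemma S.1** *Let $X$ be $p\times m$, with independent centered entries of variance at most 1 and modulus at most $b$. For a universal $C$ and all $x>0$,*
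$$P(\|X\|>C\sqrt{p+m}+x)\le(p+m)e^{-x^2/(Cb^2)}.$$

**Lemma S.2** *Let $Z$ be a $p\times m$ matrix of independent copies of $z$, where $P(|z|>x)\lesssim x^{-\alpha}$ and $\alpha>2$. Then $E\mathcal N(Z,K_1n^\gamma)\lesssim n^\gamma$ for some constant $K_1$.*

*Proof of Lemma S.2.* We may assume $\alpha\le3$. Put $u=n^\gamma$, so that $n^2u^{-\alpha}=u$. Write $Z=Z_1+Z_2+Z_3$ by centering the parts of $z$ with $|z|\le u/\log n$, with $u/\log n<|z|\le u$, and with $|z|>u$.

Lemma S.1 gives $E\mathcal N(Z_1,C\sqrt n+u)=o(1)$. Next,

$$E\mathcal N(Z_2,u)\le u^{-4}E\,\mathrm{tr}(Z_2Z_2^T)^2\lesssim n^2u^{-\alpha}+n^3u^{-2\alpha}\log^2n\lesssim u .$$

Finally, $E\,\mathrm{rank}(Z_3)\le1+pmP(|z|>u)\lesssim u$. Weyl's inequalities complete the proof. □

The next lemma uses the Fourier and Brascamp–Lieb method of Rudelson and Vershynin (2015).

**Lemma S.3** *There is $q_0<1$, depending only on the law of $z$, with the following property. If $\mathbf z$ is a vector of independent copies of $z$ and $\Pi$ is an orthogonal projection of rank $L$, then $P(\|\Pi\mathbf z-v\|\le1)\le e\,q_0^{L/2}$ for every $v$.*

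*Proof of Lemma S.3.* Let $\varphi$ be the characteristic function of $z$. Let $\mathbf z'$ be an independent copy of $\mathbf z$, and $\xi$ a standard Gaussian vector. The square of the probability is at most

$$P(\|\Pi(\mathbf z-\mathbf z')\|\le2)\le e^2Ee^{-\|\Pi(\mathbf z-\mathbf z')\|^2/2}=e^2E\prod_j|\varphi((\Pi\xi)_j)|^2 .$$

The geometric Brascamp–Lieb inequality (Ball, 1989) gives $E\prod_jf_j(v_j^T\xi)^{c_j}\le\prod_j\{Ef_j(\xi_1)\}^{c_j}$ for $f_j\ge0$, $c_j>0$ and unit vectors with $\sum_jc_jv_jv_j^T=\Pi$. Take $\sqrt{c_j}\,v_j=\Pi e_j$, so that $\sum_jc_j=L$. The last expectation in the display is then at most $q_0^L$, where

$$q_0=\sup_{0<s\le1}E|\varphi(\sqrt s\,\xi_1)|^{2/s}.$$

Since $|\varphi(x)|^2\le e^{-x^2/2}$ near 0, we have $q_0<1$. □

For a $p\times m$ matrix $Y$ and $\zeta=\theta+\mathrm i\eta$ with $\eta>0$, define

$$G=\zeta(YY^T-\zeta^2)^{-1},\qquad R=\zeta(Y^TY-\zeta^2)^{-1},\qquad W=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$

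Then $G$ and $R$ are the diagonal blocks of $(W-\zeta)^{-1}$. Their eigenvalues are $f(s_i)$, where $f(s)=\frac12\{(s-\zeta)^{-1}+(-s-\zeta)^{-1}\}$. We use three standard facts, together with their versions for $Y^T$.

(R1) $\|Rv\|^2\le\mathrm{Im}(v^TRv)/\eta$ for real $v$, since $|f|^2\le\mathrm{Im}f/\eta$.

(R2) Deleting a row or a column of $Y$ changes $\mathrm{tr}\,G$ and $\mathrm{tr}\,R$ by $O(1/\eta)$, by interlacing.

(R3) $G_{ll}=-1/(\zeta+y^TR'y)$, where $y$ is row $l$ of $Y$ and $R'$ is formed without that row.

**Lemma S.4** *Let $Y=Y_0+\Xi$, where $Y_0$ is any deterministic $p\times m$ matrix and $\Xi$ has independent standard Gaussian entries. Let $u_i$ be the left singular vectors of $Y$. If $B$ has columns $b_a$ and $\|B\|\le1$, then for $\sqrt n\le t\le n^2$,*

$$E\sum_a\Big\{\sum_{i\le p\wedge m}(b_a^Tu_i)^4\Big\}^{1/2}\lesssim t\log^4n+E\mathcal N(Y,t).$$

*Proof of Lemma S.4.* By rotation we take $Y_0$ rectangular diagonal, with entries $\mu_l\ge0$, and set $\mu_l=0$ for $m<l\le p$. We may replace every $\mu_l<n^{-10}$ by 0, since this changes the law of $Y$ by at most $n^{-9}$ in total variation.

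The law of the singular vectors is now invariant under sign changes of the coordinates. Averaging over these signs, and using Jensen's and Minkowski's inequalities,

$$E\Big\{\sum_i(b^Tu_i)^4\Big\}^{1/2}\le E\Big\{3\sum_i\Big(\sum_l(b^Te_l)^2u_{il}^2\Big)^2\Big\}^{1/2}\le\sqrt3\sum_l(b^Te_l)^2E\Big(\sum_iu_{il}^4\Big)^{1/2}.$$

As $\sum_a(b_a^Te_l)^2\le1$, it suffices to bound the expectation of

$$U=\sum_l\Big(\sum_{i\le p\wedge m}u_{il}^4\Big)^{1/2}\le p .$$

*Step 1: the diagonal of $G$.* Let $L=\lceil\log^3n\rceil$ and

$$N(\zeta)=\eta\sum_{i\le p\wedge m}\mathrm{Im}f(s_i),\qquad\omega_1=\zeta+\mathrm{tr}\,R,\qquad\omega_2=\zeta+\mathrm{tr}\,G .$$

The function $N$ increases with $\eta$, and doubling $\eta$ multiplies it by at most 4. Also $\eta\,\mathrm{Im}\,\omega_j\ge N$ for $j=1,2$. We work on the grid

$$\theta\in n^{-1}\mathbb Z\cap[0,t+1],\qquad\eta\in\{2^j/n:j\ge0\}\cap(0,4].$$

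Write $w\approx w'$ if $\mathrm{Im}\,w'>0$ and $|w-w'|=o(\mathrm{Im}\,w')$ uniformly. This relation is transitive. It is preserved by sums, by positive multiples and by $w\mapsto-1/w$.

Row $l$ of $Y$ is $y=\mu_le_l+\xi$, where $\xi$ is standard Gaussian and independent of $R'$. Terms containing $\mu_l$ are absent when $l>m$. With probability $1-O(n^{-2})$, for all $l$ and all grid points,

$$|\xi^TR'\xi-\mathrm{tr}\,R'|\le C\|R'\|_F\log n,\qquad|\xi^TR'e_l|\le C\|R'e_l\|\log n .$$

We include in this event the bound $\|\Xi\|\le C\sqrt n$, and the analogue of the first inequality for column $l$ of the matrix with row $l$ deleted. We work on this event from now on.

Suppose $N(\zeta)\ge L$. Then (R1) and (R2) give $\zeta+\xi^TR'\xi\approx\omega_1$, and

$$|2\mu_l\xi^TR'e_l|\lesssim L^{-1/2}\log n\,\big(\mu_l^2\,\mathrm{Im}R'_{ll}+L/\eta\big).$$

Hence $\zeta+y^TR'y\approx\omega_1+\mu_l^2R'_{ll}$. Once row $l$ is deleted, column $l$ has mean zero. The same argument and (R3) therefore give $R'_{ll}\approx-1/\omega_2$. We conclude that $G_{ll}\approx h(\mu_l)$ whenever $N(\zeta)\ge L$, where

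$$h(\mu)=\frac{-1}{\omega_1-\mu^2/\omega_2},\qquad \mathrm{Im}\,h(\mu)=\frac{|\omega_2|^2\,\mathrm{Im}\,\omega_1+\mu^2\,\mathrm{Im}\,\omega_2}{|\mu^2-\omega_1\omega_2|^2}.\tag{S.1}$$

Since $|h|\le1/\mathrm{Im}\,\omega_1\le\eta/L$, we get $L\le\eta\,\mathrm{Im\,tr}\,G\le2p\eta^2/L$. Thus, on the grid,

$$N(\zeta)\ge L\quad\text{implies}\quad\eta\ge L/\sqrt{2p}.\tag{S.2}$$

Taking $\zeta=\mathrm i/n$ shows that at most $2L$ indices $i\le p\wedge m$ have $s_i\le1/n$.

*Step 2: a scale for each singular value.* Put $\Delta_i=\min(1,s_i/\sqrt n)$. Call $i$ regular if $1/n<s_i\le t$ and at least $4L$ singular values lie within $\Delta_i$ of $s_i$.

The interval $(1/n,t]$ can be partitioned into $O(t+\sqrt n\log n)$ intervals $I$ of length at most $\min(1,\inf I/\sqrt n)$. An interval containing an irregular singular value contains fewer than $4L$ singular values. So the number of irregular indices is at most $\mathcal N(Y,t)+O(t\log^4n)$. Each contributes at most 1 to $U$.

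For a regular $i$, take a grid value $\theta\in[s_i,s_i+1/n]$. We have $N\ge L$ as soon as $\eta\ge\Delta_i+1/n$. Choose the smallest grid height $\eta$ with $N\ge L$. By (S.2), $\eta\gg1/n$. It follows that $N<4L$ and $\eta\le4\Delta_i$. At this point,

$$u_{il}^2\le4\eta\,\mathrm{Im}\,G_{ll},\qquad\eta\,\mathrm{Im\,tr}\,G\le N+p\eta^2/|\zeta|^2\le5L .\tag{S.3}$$

*Step 3: blocks of coordinates.* Let $\varepsilon_0>0$ be a small constant. Call a set $Q$ of coordinates a block in either of two cases:

- its $\mu_l$ all vanish;
- its $\mu_l$ lie in one dyadic interval $(D/2,D]$ and differ by at most $\varepsilon_0\sqrt{|Q|}$.

We claim that, whenever $N\ge L$, the numbers $\mathrm{Im}\,h(\mu_l)$ for $l\in Q$ agree up to a constant factor. This is clear in the first case. In the second, (S.1) and $\sum_l\mathrm{Im}\,h(\mu_l)\le2\,\mathrm{Im}\,\omega_2$ give

$$\sum_{l\in Q}\frac{\mu_l^2}{|\mu_l^2-\omega_1\omega_2|^2}\le2 .$$

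So some $l\in Q$ has $|\mu_l^2-\omega_1\omega_2|\ge D\sqrt{|Q|/8}$. Within $Q$, the values $\mu_l^2$ differ by at most $2D\varepsilon_0\sqrt{|Q|}$. For small $\varepsilon_0$, the denominators of $\mathrm{Im}\,h(\mu_l)$ are therefore comparable. So are the numerators, and the claim follows.

By (S.3), $u_{il}^2\lesssim L/|Q|$ for every regular $i$ and every $l\in Q$. Since $\sum_iu_{il}^2\le1$,

$$\sum_{l\in Q}\Big(\sum_{i\text{ regular}}u_{il}^4\Big)^{1/2}\lesssim\sqrt{L|Q|}.\tag{S.4}$$

At most $\mathcal N(Y,t)$ coordinates have $\mu_l>t+C\sqrt n$, and each contributes at most 1 to $U$. The other positive $\mu_l$ lie in $O(\log n)$ dyadic intervals. In each interval, list them in increasing order and repeatedly remove the longest initial segment that is a block.

If $Q$ is not the last block of its interval, maximality shows that the next block starts more than $\varepsilon_0\sqrt{|Q|}$ to the right of the start of $Q$. Each last block, and the zero block, has $|Q|\le p$. Hence $\sum_Q\sqrt{|Q|}\lesssim t+\sqrt n\log n$. Summing (S.4) completes the proof. □

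*Proof of Theorem 1.* Write the training data as $Y=Y_0+BZ$, where $B=(b_1,\dots,b_p)$. Here $Y_0$ is zero under (B1). Under (F) it has rank at most $r$ and is independent of $Z$. By Lemma S.2, $E\mathcal N(Y,t)\lesssim t$ for $t=\sqrt\kappa K_1n^\gamma$.

First consider the null space of $YY^T$, with projection $P_0$ and dimension $q>0$. Given $Y$, the random basis satisfies

$$E\sum_a\Big\{\sum_{i:s_i=0}(b_a^Tu_i)^4\Big\}^{1/2}\le\sqrt{3/q}\sum_a\|P_0b_a\|^2\le\kappa\sqrt{3q}.$$

Since $\rho_a\le\sqrt\kappa$, the null space contributes $O(\sqrt n)$ to both expectations in the theorem.

Now fix $a$, write $b=b_a$, and put $x=Y^Tb/\|b\|$. Then

$$Y^TY=V+xx^T,\qquad V=Y^T(I-bb^T/\|b\|^2)Y .$$

The matrix $V$ does not involve row $a$ of $Z$. The vector $x/\|b\|$ equals that row plus a vector independent of it.

Let $L=\lceil\log^2n\rceil$ and $i\le m-L$. Let $\Pi$ project on the eigenvectors of $V$ with indices $i,\dots,i+L-1$, in decreasing order of eigenvalue. By interlacing, these eigenvalues lie in $[s_{i+L}^2,s_i^2]$. By Lemma S.3, $\|\Pi x\|\ge\|b\|$ for all $a$ and $i$, with probability $1-O(n^{-2})$.

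If $s_i>0$, the unit vector $v_i=Y^Tu_i/s_i$ satisfies

$$(s_i^2-V)v_i=x\,s_ib^Tu_i/\|b\| .$$

Applying $\Pi$ gives

$$\max_a|b_a^Tu_i|\le(s_i^2-s_{i+L}^2)/s_i\le2(s_i-s_{i+L}).$$

Over the indices with $s_i\le t$, the right side telescopes to at most $2Lt$. Since $\sum_a(b_a^Tu_i)^2\le\kappa$,

$$\sum_a\sum_{i:s_i>0}|b_a^Tu_i|^3\lesssim Lt+L+\mathcal N(Y,t).$$

The $\ell^4$ norm is at most the $\ell^3$ norm, so the first bound follows.

For the second, let $\sigma=n^{-\varepsilon/2}$, where we may assume $\varepsilon<1$. By (S), up to a total variation error $O(n^{-2})$, the matrix $Z$ has an independent summand with $N(0,\sigma^2)$ entries. Since $BB^T\ge\kappa^{-1}I$, the matrix $\sqrt\kappa\,Y/\sigma$ is then distributed as $Y_0'+\Xi$, with $Y_0'$ independent of $\Xi$. Apply Lemma S.4 conditionally on $Y_0'$, with threshold $\sqrt\kappa\,t/\sigma$. The resulting bound is $O(n^{\gamma+\varepsilon/2}\log^4n)$. □

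Three lemmas precede the proof of Theorem 2. The first is a form of the inequality of Fuk and Nagaev (1971).

**Lemma S.5** *Let the $X_j$ be independent and centered, with $\sum_jE|X_j|^q\le A$ and $1<q\le2$. For $x>0$ and $D\ge1$,*
$$P\Big(\Big|\sum_jX_j\Big|>x,\ \max_j|X_j|\le x/D\Big)\le2(eDA/x^q)^D .$$

*Proof of Lemma S.5.* Put $y=x/D$. For $v\le y$ and $h>0$, we have $e^{hv}\le1+hv+|v/y|^q(e^{hy}-1)$. Apply Chernoff's bound to the variables $\min(\pm X_j,y)$, with $e^{hy}=1+xy^{q-1}/A$. □

**Lemma S.6** *Let $k\asymp n^\beta$ with $\beta>0$, and fix $\varepsilon\in(0,1/4)$. For a unit vector $w$, put $X_j=w^Tz_j$ and $g=k^{-1}\sum_{j\le k}X_j^2-1$. The following hold uniformly in $w$ and its dimension.*

*(i) $E|g|\to0$.*

*(ii) Form $\lfloor\sqrt k\rfloor$ disjoint blocks of size $\lfloor\sqrt k\rfloor$. With probability $1-O(n^{-2})$, the median of the block means of $X_j^2$ is within $\varepsilon$ of 1, and $1+g\ge1/4$.*

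*(iii) Suppose $E|z|^\alpha<\infty$ for some $\alpha>2$, and put $J=k^{-1}\max_{a,j}w_a^2z_{aj}^2$. For some constant $C$, we have $E(|g|-\varepsilon-CJ)_+=O(n^{-2})$.*

*Proof of Lemma S.6.* Write $z=z'+z''$, where $z'$ is a centered truncation of $z$ and $Ez''^2\le\delta^2$. Replacing $z$ by $z'$ changes $X_j^2$ by at most $2\delta$ in $L^1$. It also makes $EX_j^4$ bounded uniformly in $w$. Thus $E|g|\le4\delta+C_\delta k^{-1/2}$, which proves (i).

By the same bound, each block mean is within $\varepsilon$ of 1 with probability at least $3/4$. Hoeffding's inequality shows that more than half of them are, except with probability $e^{-\lfloor\sqrt k\rfloor/8}$. This proves (ii).

For (iii), let $q=\min(\alpha,4)/2$. Rosenthal's inequality gives $E|X_j^2-1|^q\le C$. Fix $D\ge1$ and let $x\ge\varepsilon$, so that $kx/D\ge1$ for large $n$. On the event $\{|g|>x,\ J\le x/D^3\}$ there are two possibilities:

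- $\max_j|X_j^2-1|\le kx/D$;
- some $|X_j|$ exceeds $\sqrt{kx/D}$, while all its summands have modulus at most $\sqrt{kx/D}/D$.

Apply Lemma S.5 to $\sum_j(X_j^2-1)$ in the first case, and to $X_j$ with exponent 2 in the second. This gives

$$P(|g|>x,\ J\le x/D^3)\lesssim(kx)^{-(q-1)D}+k(kx)^{-D}.$$

Take $D$ large and integrate over $x\ge\varepsilon$. We obtain (iii) with $C=D^3$. □

The next lemma compares the two ideal estimators under two moments. Its two-resolvent identity is of the type used by Bai and Silverstein (2004).

**Lemma S.7** *Assume (B1), (B2) and $m/n\to1$. Then $p^{-1}E\|\widehat\Sigma_{\mathrm{Ideal},m}-\widehat\Sigma_{\mathrm{Ideal}}\|_F^2\to0$. Under (B3), we also have $p/L(\Sigma,\widehat\Sigma_{\mathrm{Ideal}})=O_P(1)$ for both losses.*

*Proof of Lemma S.7.* It suffices to argue along subsequences, so let the spectral distribution of $\Sigma$ converge to $H$. Let $S$ be the sample covariance matrix of $n'\in\{m,n\}$ observations. In this proof, $\lambda_i$ and $d_i$ refer to $S$.

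For both values of $n'$, the spectral distribution of $S$ converges in probability to the same compactly supported law $F$ (Silverstein, 1995). This law has mass $(1-1/c)_+$ at 0 and a continuous density $F'$ on $(0,\infty)$ (Silverstein and Choi, 1995).

For nonreal $\zeta$, put $\mathcal G=(S-\zeta)^{-1}$ and $\chi=1+\mathrm{tr}(\Sigma\mathcal G)/n'$. Primes on these quantities refer to a second point $\zeta'$. Let $\mathcal G_j$ be the resolvent with $y_j$ omitted, and let $\vartheta_j=(1+y_j^T\mathcal G_jy_j/n')^{-1}$. Then $|\vartheta_j|\le|\zeta/\mathrm{Im}\,\zeta|$, and for $l=0,1,2$,

$$\mathrm{tr}(\Sigma^l\mathcal GS\mathcal G')=\frac1{n'}\sum_j\vartheta_j\vartheta_j'\,y_j^T\mathcal G_j'\Sigma^l\mathcal G_jy_j .$$

Truncating as in Lemma S.6(i) gives $E|z_j^TXz_j-\mathrm{tr}X|=o(p)$ uniformly over $\|X\|\le1$. Replacing $\mathcal G_j$ by $\mathcal G$ changes the traces by $O(1)$. Hence

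$$p^{-1}\mathrm{tr}(\Sigma^l\mathcal G\Sigma\mathcal G')-\chi\chi'\,p^{-1}\mathrm{tr}(\Sigma^l\mathcal GS\mathcal G')\to0\tag{S.5}$$

in probability. In the null space of $S$, the random basis gives $E\sum_i(d_i-\bar d)^2=O(1)$, where $\bar d$ is the average of the $d_i$ there.

Pass to a subsequence on which these convergences hold almost surely. By equicontinuity, (S.5) then holds for all nonreal $\zeta,\zeta'$ at once. Fix an outcome and take any further subsequence on which, for both values of $n'$, the empirical law of $(\lambda_i,d_i)$ converges. Let $(\lambda,d)$ have the limiting law, and put

$$\delta(x)=E(d\mid\lambda=x),\qquad\delta_2(x)=E(d^2\mid\lambda=x).$$

In the limit, $\chi=1+c\int\delta(x)(x-\zeta)^{-1}dF$.

Let $\psi_0=\mathrm{Im}\{1/(x-\zeta)\}$ and $\psi_1=\mathrm{Im}\{\chi/(x-\zeta)\}$. Combine (S.5) over the four pairs formed from $\zeta$ and $\bar\zeta$. Since $\mathrm{tr}\{\Sigma\psi_0(S)\Sigma\psi_0(S)\}\ge\sum_id_i^2\psi_0(\lambda_i)^2$, the cases $l=0$ and $l=1$ give

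$$\int\delta\psi_0^2\,dF=\int x\psi_1^2\,dF,\qquad\int\delta_2\psi_0^2\,dF\le\int x\delta\psi_1^2\,dF .$$

For $\zeta=\theta+\mathrm i\eta$, it follows that

$$\int\{\delta_2(x)-\delta(\theta)\delta(x)\}\,\eta\psi_0^2\,dF\le C|\chi|^2\int|\delta(x)-\delta(\theta)|\frac{\eta}{|x-\zeta|^2}\,dF .$$

Let $\eta\downarrow0$. For Lebesgue almost every $\theta>0$, $\chi$ has a finite limit and the right side tends to 0. The left side tends to $\frac\pi2F'(\theta)\{\delta_2(\theta)-\delta(\theta)^2\}$. So $d=\delta(\lambda)$ almost surely on $\{\lambda>0\}$. The same holds on $\{\lambda=0\}$, because the null space accounts for the whole atom of $F$.

For every continuous $f$ vanishing at infinity, the two versions of $f(S)$ are at squared Frobenius distance $o(p)$. For resolvents this follows from the rank inequality and $m/n\to1$, and the Stone–Weierstrass theorem extends it. Thus $\int f\delta\,dF=\lim p^{-1}\mathrm{tr}\{\Sigma f(S)\}$ is the same for both versions, and so is $\delta$. Moreover,

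$$p^{-1}\|\widehat\Sigma_{\mathrm{Ideal},n'}-f(S)\|_F^2\to\int(\delta-f)^2dF,$$

which can be made arbitrarily small. The ideal estimators are bounded, so the first claim follows.

For the second claim, suppose that $p^{-1}\|\Sigma-\widehat\Sigma_{\mathrm{Ideal}}\|_F^2\to0$ along our subsequence. Then $\Sigma$ can be replaced by the ideal estimator in (S.5), and $h_l:=\int\tau^ldH=\int\delta^ldF$. Expand $\chi/(\zeta-x)=\sum_{i\ge0}Q_i(x)\zeta^{-i-1}$. Comparing coefficients gives

$$\int\delta^{l+1}x^{i+j}dF=\int\delta^lx\,Q_iQ_j\,dF .$$

In particular, $\int\delta^lx\,dF=h_{l+1}$. Also $Q_0=1$, $Q_1=x-ch_1$ and $Q_2=Q_1^2+ch_1Q_1-ch_2$. Take $l=1$, and subtract the case $(i,j)=(1,1)$ from the case $(2,0)$. This gives

$$0=ch_1\int\delta^2x\,dF-ch_2^2=c(h_1h_3-h_2^2).$$

By the equality case of the Cauchy–Schwarz inequality, $H$ is a point mass, contradicting (B3). Finally, the two losses are comparable on matrices with spectrum in $[\kappa^{-1},\kappa]$. □

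*Proof of Theorem 2.* Given the training data and the eigenvectors, Lemma S.6 applies to $g_i$ with $w_{ia}=b_a^Tu_i/\sqrt{d_i}$.

For (i), let $\|\cdot\|_*$ be the nuclear norm. Lemmas S.6(i) and S.7, with the triangle inequality over splits, give

$$E\|\widehat\Sigma_{m,M}-\widehat\Sigma_{\mathrm{Ideal}}\|_*=o(p).$$

By Lemma S.6(ii), each split has $\widehat\Sigma_m\ge I/(4\kappa)$ with probability $1-o(1)$. By Markov's inequality, at least half of the splits have this property with probability $1-o(1)$. In that case $\widehat\Sigma_{m,M}\ge I/(8\kappa)$.

On the convex set $\{X\ge I/(8\kappa)\}$, the inverse Stein's loss has gradient $X^{-1}-X^{-1}\Sigma X^{-1}$, which is bounded in spectral norm. So the two losses differ by $o_P(p)$. Lemma S.7 now gives $EL\to0$.

For (ii) and (iii), let $J=(J_1,\dots,J_p)$ collect the quantities of Lemma S.6(iii). Let $\|J\|_2$ and $\|J\|_\infty$ denote its vector norms. Since $d_i\ge1/\kappa$,

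$$\|J\|_\infty\le\frac\kappa k\max_{a,j}\rho_a^2z_{aj}^2,\qquad\|J\|_2\le\frac\kappa k\Big(\sum_{a,j}\rho_a^4z_{aj}^4\Big)^{1/2},$$

where $j$ ranges over the held-out observations. Both right sides are at most $\kappa k^{-1}(\sum_{a,j}\rho_a^\alpha|z_{aj}|^\alpha)^{2/\alpha}$, the second provided $\alpha\le4$. By independence and Jensen's inequality, this quantity has expectation at most

$$Ck^{2/\alpha-1}\Big(E\sum_a\rho_a^\alpha\Big)^{2/\alpha}.\tag{S.6}$$

If $\alpha\ge3$ or (S) holds, Theorem 1 shows that (S.6) is at most $n^{\phi(\alpha,\beta)+o(1)}$.

In (iii) we have $\alpha>3$ and $\phi<0$. Lemma S.6(iii) gives $E\max_i|g_i|\le\varepsilon+o(1)$ for every small $\varepsilon$. The norm bound follows by averaging $\|\widehat\Sigma_m\|\le\kappa(1+\max_i|g_i|)$ over splits. Under (F), each $w_i$ has $r$ further coordinates, of modulus at most 1. These add $r$ to the sum in (S.6), which does not affect the bound.

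In (ii) we may assume $\alpha<3$, and we have $\phi<1/2$. Lemma S.6(iii) gives $E(\sum_ig_i^2)^{1/2}=o(\sqrt p)$. With Lemma S.7, this yields

$$E\|\widehat\Sigma_{m,M}-\widehat\Sigma_{\mathrm{Ideal}}\|_F=o(\sqrt p),$$

and hence $EL\to0$.

Without (S), Hölder's inequality and Theorem 1 give $E\sum_a\rho_a^\alpha\le n^{1-\alpha(1-\gamma)/3+o(1)}$. For $\beta=1/2$, (S.6) is then $o(\sqrt p)$ when $5\alpha^2-8\alpha-9>0$. This is the stated condition. □

One more lemma is needed for Theorem 3. Let $Y$ be the $p\times m$ training matrix.

**Lemma S.8** *Assume (B2) and the density condition of Theorem 3. Let $t=K_0n^\gamma$, with $K_0$ a large constant. For a small constant $c_0>0$, define $\mathcal L_a=\{\max_iu_{ia}^2\ge c_0\}$.*

*(i) If $\alpha\le3$ and $\Sigma$ is diagonal and satisfies (B1), then for every $a$,*
$$P\big(\mathcal L_a,\ \max_j|Y_{aj}|\ge t/2\big)\gtrsim n^{\gamma-1}.$$

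*(ii) If $\alpha>3$, there are a diagonal $\Sigma$ satisfying (B1) and a set $\mathcal A$ with $|\mathcal A|\asymp\sqrt n$, such that $P(\mathcal L_a)\gtrsim1$ for all $a\in\mathcal A$.*

*Proof of Lemma S.8.* Write $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$. For (ii), we first take $\sigma_a$ independent and uniform on $[1,\kappa]$ for $a\le\sqrt n$, and $\sigma_a=1$ otherwise. The constant $\kappa$ is chosen below.

In both cases Lemma S.2 gives $E\mathcal N(Y,t/2)\le Cn^\gamma$, with $C$ independent of the large constant $K_0$. In (ii), $Y-Z$ has rank at most $\sqrt n$, so this bound holds uniformly in $\kappa$.

Let $\zeta=\theta+\mathrm i$ and $\Gamma(\theta)=\mathrm{Im\,tr}(W-\zeta)^{-1}$. Then

$$\int_t^{2t}\Gamma(\theta)\,d\theta\le\pi\mathcal N(Y,t/2)+4(p+m)/t .$$

So $E\Gamma(\theta)\le C$ on a set $\mathcal T\subset[t,2t]$ of measure at least $t/2$.

For constants $c_1,C_1>0$, define the event

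$$\Omega_a(\theta)=\{\mathrm{Im}\,G_{aa}\ge c_1,\ \Gamma(\theta)\le C_1\}.$$

We have $\mathrm{Im}\,G_{aa}\le\Gamma(\theta)\max_iu_{ia}^2$ and $\int_{\mathbb R}\mathrm{Im}\,G_{aa}\,d\theta=\pi$. With $c_0=c_1/C_1$, it follows that

$$\int_{\mathcal T}\mathbf 1_{\Omega_a(\theta)}\,d\theta\le(\pi/c_1)\mathbf 1_{\mathcal L_a}.\tag{S.7}$$

By (R1), $\mathrm{Im}\,G_{aa}\ge|G_{aa}|^2$. We therefore fix $\theta\in\mathcal T$ and bound $|G_{aa}|$ from below.

For (i), fix a column $j$. Let $\mathcal R$ be the resolvent of $W$ with the two indices corresponding to row $a$ and column $j$ removed. Let $x$ and $y$ be that row and column without their common entry $\xi=Y_{aj}$, embedded in the space on which $\mathcal R$ acts. The objects $\mathcal R,x,y,\xi$ are independent. The Schur complement formula gives

$$G_{aa}=\frac{\omega_2}{(\xi-\omega_3)^2-\omega_1\omega_2},$$

where now $\omega_1=\zeta+x^T\mathcal Rx$, $\omega_2=\zeta+y^T\mathcal Ry$ and $\omega_3=x^T\mathcal Ry$.

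Note that $\mathrm{Im}\,\mathcal R=\mathcal R\mathcal R^*$. By (R2) and Markov's inequality, with probability at least $1/2$,

$$\mathrm{Im\,tr}\,\mathcal R+\|\mathcal Rx\|+\|\mathcal Ry\|\le C,\qquad\|x\|+\|y\|\le C\sqrt n .$$

On this event, $\Gamma(\theta)$ and the imaginary parts of $\omega_1,\omega_2,\omega_3$ are bounded, whatever the value of $\xi$. For $K_0$ large, each of $|\omega_1-\zeta|$, $|\omega_2-\zeta|$, $|\omega_3|$ and $\|x\|$ is at most $t/10$. Hence

$$\xi_0=\mathrm{Re}\,\omega_3+(\mathrm{Re}\,\omega_1\,\mathrm{Re}\,\omega_2)^{1/2}\in[0.8t,\,2.2t].$$

With conditional probability $\gtrsim t^{-\alpha-1}$, we have $|\xi-\xi_0|\le1$. The denominator of $G_{aa}$ is then $O(t)$, so $|G_{aa}|\gtrsim1$.

Moreover, $\xi\ge t/2$ is then the unique largest entry of row $a$. The events obtained from different $j$ are therefore disjoint, and

$$P\big(\Omega_a(\theta),\ \max_j|Y_{aj}|\ge t/2\big)\gtrsim mt^{-\alpha-1}.$$

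Integrating over $\mathcal T$ and using (S.7) gives the lower bound $mt^{-\alpha}\asymp n^{\gamma-1}$.

For (ii), fix $a\le\sqrt n$ and let $\mathbf z$ be row $a$ of $Z$. By (R3),

$$G_{aa}=-1/(\zeta+\sigma_a\omega),\qquad\omega=\mathbf z^TR'\mathbf z,$$

and $\omega$ is independent of $\sigma_a$. Let $\Pi$ project on the right singular vectors, of $Y$ with row $a$ deleted, whose singular values exceed $t/2$. With probability at least $1/2$,

$$\mathrm{Im\,tr}\,R'+\mathrm{Im}\,\omega\le C,\qquad\|\Pi\mathbf z\|^2\le C\sqrt n,\qquad m/2\le\|\mathbf z\|^2\le2m .$$

On this event $\Gamma(\theta)$ is bounded, by (R2) and the identity $\mathrm{tr}\,G-\mathrm{tr}\,R=(m-p)/\zeta$.

The range of $\Pi$ contributes at most $\|\Pi\mathbf z\|\|R'\mathbf z\|=O(n^{1/4})$ to $|\omega|$. For $s\le t/2$, we have $-\mathrm{Re}f(s)\in[1/(3t),2/t]$. Thus $-\mathrm{Re}\,\omega\in[m/(7t),5m/t]$, and

$$\sigma^*=-\theta/\mathrm{Re}\,\omega\in[t^2/(5m),\ 14t^2/m].$$

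Choose $K_0$, and then $\kappa$, so that this interval lies in $[2,\kappa-1]$. With conditional probability $\gtrsim n^{-1/2}$, we have $|\sigma_a-\sigma^*|\le n^{-1/2}$, and then $|G_{aa}|\gtrsim1$. Integrating over $\mathcal T$ and using (S.7) gives $P(\mathcal L_a)\gtrsim1$.

Some realization of $\Sigma$ therefore has $\sum_{a\le\sqrt n}P(\mathcal L_a\mid\Sigma)\gtrsim\sqrt n$. Fix it. A positive fraction of these probabilities is bounded below, which gives the set $\mathcal A$. □

*Proof of Theorem 3.* Condition on the splits, with held-out sets $T_1,\dots,T_M$ and eigenvectors $u_i^{(l)}$. Define

$$\pi_j=\frac{\#\{l:j\in T_l\}}{Mk},\qquad Q_{aj}=\frac1{Mk}\sum_{l:j\in T_l}\sum_i(u_{ia}^{(l)})^2\,u_i^{(l)}u_i^{(l)T}.$$

The matrix $Q_{aj}$ is positive semi-definite, has trace $\pi_j$, and does not involve $y_j$. Also $\sum_j\pi_j=1$, and

$$(\widehat\Sigma_{m,M})_{aa}=\sum_jy_j^TQ_{aj}y_j .\tag{S.8}$$

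We keep only the indices with $\pi_j>0$. There are at most $\min(n,Mk)$ of them.

If $\alpha\le3$, let $\mathcal A=\{1,\dots,p\}$. Let $\mathcal H_{aj}$ be the event that some observation other than $y_j$ has $a$th coordinate of modulus at least $t/2$. If $\alpha>3$, take $\Sigma$ and $\mathcal A$ from Lemma S.8(ii), and let $\mathcal H_{aj}$ be the sure event.

Put $q=n^\gamma/|\mathcal A|$. In both cases $P(\mathcal H_{aj})\lesssim q$. For $a\in\mathcal A$, Lemma S.8 applied to each split gives

$$E\{(Q_{aj})_{aa}\mathbf 1_{\mathcal H_{aj}}\}\gtrsim\pi_jq .$$

Since $(Q_{aj})_{aa}\le\pi_j$, there is a constant $c_2>0$ such that

$$P\big(\mathcal H_{aj},\ (Q_{aj})_{aa}\ge c_2\pi_j\big)\gtrsim q .\tag{S.9}$$

Fix $K'\ge1$, and let $y_j'$ be $y_j$ with coordinate $a$ set to zero. Let $A_{aj}$ be the intersection of the event in (S.9) with

$$\{z_{aj}^2>K'n^\phi/\pi_j\}\qquad\text{and}\qquad\{y_j'^TQ_{aj}y_j'\le2\kappa\}.$$

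Given the other observations and $Q_{aj}$, these two events are independent. The second has probability at least $1/2$, by Markov's inequality. The first has probability $\tau_j\asymp(\pi_j/n^\phi)^{\alpha/2}$, with constants depending on $K'$. By Jensen's inequality and the definition of $\phi$,

$$\Theta:=\sum_j\tau_j\gtrsim n^{\beta(1-\alpha/2)-\alpha\phi/2}=n^{-\gamma}.$$

Let $X=\sum_{a\in\mathcal A}\sum_j\mathbf 1_{A_{aj}}$. Then $EX\gtrsim n^\gamma\Theta\gtrsim1$.

The event $A_{aj}$ is contained in $\mathcal H_{aj}\cap\{z_{aj}^2>K'n^\phi/\pi_j\}$. The latter depends only on row $a$ of the data and has probability $O(q\tau_j)$. Different rows are independent. Within a row, $P(A_{aj}\cap A_{aj'})\le\tau_j\tau_{j'}$ for $j\ne j'$. Since $|\mathcal A|\le p\lesssim n^{2\gamma}$,

$$EX^2\le EX+|\mathcal A|\Theta^2+C(n^\gamma\Theta)^2\lesssim(EX)^2 .$$

Thus $P(X>0)\ge(EX)^2/EX^2\gtrsim1$.

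On $A_{aj}$, (S.8) and the triangle inequality for the seminorm defined by $Q_{aj}$ give

$$\|\widehat\Sigma_{m,M}\|^{1/2}\ge(c_2K'n^\phi/\kappa)^{1/2}-(2\kappa)^{1/2}.$$

Taking $K'$ large in terms of $K$ completes the proof. □

*Proof of Corollary 4.* The standardized $t_\nu$ law satisfies (S) and has all moments of order below $\nu$. Theorem 2 gives sufficiency in the first two rows. Taking $\beta$ close to 1 gives it in the third, since $\alpha_F$ is continuous and $\alpha_F(1)=(1+\sqrt{145})/6$.

For necessity, apply Theorem 3 with $\alpha=\nu$. For the third row take $\beta=1$, which is allowed for every design.

If $\nu\le2+1/\beta$, then $\phi\ge0$, so $\|\widehat\Sigma_{m,M}\|$ is not $O_P(1)$. The case $M=1$ shows that $\max_i|g_i|$ does not tend to 0 in probability.

If $\nu\le\alpha_F(\beta)$, then $\phi\ge1/2$ and $\nu<3$. Take any diagonal $\Sigma$ satisfying (B1) and (B3). The ideal Frobenius loss is at most $\kappa^2p$. With probability bounded away from zero, the loss of NERCOME exceeds $2\kappa^2p$, and then $EL\ge1/2$. □
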